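# Multi-Task Feature Learning by Expanding One Square

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Argyriou, Evgeniou and Pontil that learning orthonormal linear features shared by several tasks, with a convex loss and a squared (2,1)-norm penalty, is equivalent to a convex problem. The proof expands one nonnegative square and makes one substitution in it. The expansion is classical and shows that the reformulated objective is convex. The substitution gives both directions of the equivalence and the correspondence between solutions. It needs no auxiliary minimization problem, no limits, and no separate treatment of singular matrices. A second substitution solves the unsupervised step of the associated learning algorithm.

## 1 Introduction

When several prediction tasks depend on the same few features, it is natural to learn those features from all the tasks together. Argyriou, Evgeniou and Pontil [1, 2] proposed doing so by minimizing a regularized error over an orthogonal feature matrix and a coefficient matrix. Their main theorem [1, Theorem 3.1] replaces this nonconvex problem by a convex one, provided the loss is convex.

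The proof in [1] has three separate parts. A trace computation with a pseudoinverse compares the two objectives in one direction. A lemma on minimizing $\sum_i b_i^2/\lambda_i$ over positive weights of sum at most one, supplemented by an argument for zero weights, compares them in the other. Finally, a supremum formula, whose verification is left to the reader, gives convexity. The quadratic representations of norms behind these steps have since been studied in much greater generality [3, 5, 6].

In this paper, we show that the third part can do the work of the other two. The supremum formula is the expansion of a square, and one term of the supremum already yields both comparisons. This term is found by rescaling every row of the coefficient matrix to a common length.

In Section 2 we recall the learning problem, and in Section 3 we prove the theorem. In Section 4 we obtain the other two results of [1], on the unsupervised step and on variable selection, from the same square. In Section 5 we compare the argument with earlier ones. The only background used is the spectral theorem for real symmetric matrices and elementary linear algebra.

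## 2 Learning shared features

We largely keep the notation of [1]. We write $\mathbf O^d$ for the $d\times d$ orthogonal matrices and $\mathbf S^d_+$ for the symmetric positive semidefinite ones. For real matrices of the same size, $\langle X,Y\rangle:=\operatorname{trace}(X^\top Y)$. The $i$-th row of $A$ is $a^i$, and $\|A\|_{2,1}:=\sum_i\|a^i\|_2$.

Of the pseudoinverse $D^+$ we need only the identity $DD^+D=D$. We also recall that, for $D\in\mathbf S^d_+$, the number $\langle X,DX\rangle$ is nonnegative and vanishes exactly when $DX=0$.

### 2.1 The regularization problem

There are $T\ge1$ tasks, and task $t$ has examples $(x_{ti},y_{ti})\in\mathbb R^d\times\mathbb R$ for $i=1,\dots,m$. Fix $\gamma>0$ and a loss $L:\mathbb R\times\mathbb R\to\mathbb R_+$ that is convex in its second argument. For $W\in\mathbb R^{d\times T}$ with columns $w_t$, put

$$\operatorname{Err}(W):=\sum_{t=1}^T\sum_{i=1}^m L(y_{ti},\langle w_t,x_{ti}\rangle).$$

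The features are the columns of an orthogonal matrix $U$, and $A$ holds their coefficients in the tasks. With $\mathcal E(A,U):=\operatorname{Err}(UA)+\gamma\|A\|_{2,1}^2$, the problem is

$$\min\{\mathcal E(A,U): A\in\mathbb R^{d\times T},\ U\in\mathbf O^d\}.\tag{2.1}$$

The minimum is attained, since $\mathcal E$ is continuous and has compact sublevel sets.

## 3 Equivalence with a convex problem

Let $P(W,D):=\langle W,D^+W\rangle=\sum_t\langle w_t,D^+w_t\rangle$ and $\mathcal R(W,D):=\operatorname{Err}(W)+\gamma P(W,D)$. The reformulated problem is

$$\min\{\mathcal R(W,D): W\in\mathbb R^{d\times T},\ D\in\mathbf S^d_+,\ \operatorname{trace}D\le1,\ \operatorname{range}(W)\subseteq\operatorname{range}(D)\}.\tag{3.1}$$

We call a pair $(W,D)$ *feasible* if it meets these constraints. The two problems are linked by the map

$$\Phi(A,U):=\Big(UA,\ U\operatorname{Diag}\Big(\frac{\|a^i\|_2}{\|A\|_{2,1}}\Big)U^\top\Big),$$

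where we read $0/0$ as $0$ when $A=0$.

**Theorem 3.1.** *Problem (3.1) is convex and has the same minimum as problem (2.1). A pair $(A,U)$ solves (2.1) if and only if $\Phi(A,U)$ solves (3.1).*

*Moreover, if $(W,D)$ solves (3.1) and $U\in\mathbf O^d$ is any matrix of eigenvectors of $D$, then $(U^\top W,U)$ solves (2.1). If also $W\ne0$, then $\Phi(U^\top W,U)=(W,D)$.*

**Proof.** *The square.* The range constraint says that $W=DV$ for some $V$. For any such $V$, the identity $DD^+D=D$ gives $P(W,D)=\langle V,DV\rangle=\langle V,W\rangle$. Expanding $\langle V-Z,D(V-Z)\rangle\ge0$, we find that for every feasible pair and every $Z$,

$$P(W,D)\ \ge\ 2\langle Z,W\rangle-\langle Z,DZ\rangle,\qquad\text{with equality iff } DZ=W.\tag{3.2}$$

*The substitution.* Let $W=UA$ and $D=U\operatorname{Diag}(\lambda)U^\top$, where $U\in\mathbf O^d$. Write $a^i=\|a^i\|_2\,n^i$ with unit vectors $n^i$, chosen freely when $a^i=0$. Let $N$ have rows $n^i$, and set

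$$s:=\|A\|_{2,1},\qquad Z:=sUN.$$

The $i$-th rows of $U^\top Z$, $U^\top W$ and $U^\top DZ$ are $n^i$ multiplied by $s$, $\|a^i\|_2$ and $s\lambda_i$, respectively. Hence

$$\langle Z,W\rangle=s^2,\qquad \langle Z,DZ\rangle=s^2\operatorname{trace}D,\qquad DZ=W\iff s\lambda_i=\|a^i\|_2\ \text{ for all } i.\tag{3.3}$$

If $(W,D)=\Phi(A,U)$, then $DZ=W$, so the pair is feasible and $P(W,D)=\langle Z,W\rangle=s^2$. An arbitrary feasible pair has the above form by the spectral theorem, with $A=U^\top W$. For it, (3.2) and (3.3) give $P(W,D)\ge2s^2-s^2\operatorname{trace}D\ge s^2$. Thus

$$\mathcal R(\Phi(A,U))=\mathcal E(A,U),\qquad\quad \mathcal R(W,D)\ge\mathcal E(U^\top W,U),\tag{3.4}$$

the first for all $(A,U)$, and the second for all feasible $(W,D)$ and all $U\in\mathbf O^d$ diagonalizing $D$.

*The solutions.* By (3.4) the two minima agree, and so $(A,U)$ is optimal exactly when $\Phi(A,U)$ is. If $(W,D)$ is optimal, the inequality in (3.4) must be an equality. Then $(U^\top W,U)$ is optimal and (3.2) is tight, so $s\lambda_i=\|a^i\|_2$ for all $i$. When $W\neq0$ we have $s>0$, and this says that $(W,D)=\Phi(U^\top W,U)$.

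*Convexity.* A combination of two matrices in $\mathbf S^d_+$ with positive weights has as its kernel the intersection of their kernels, so its range contains both of their ranges. The feasible set is therefore convex. On this set, (3.2) expresses $P$ as a maximum of functions linear in $(W,D)$. Since $\operatorname{Err}$ is convex, so is $\mathcal R$. $\square$

The first paragraph of the theorem is the result of [1]. The condition $W\neq0$ in the second paragraph cannot be dropped, because $\mathcal R(0,D)$ does not depend on $D$.

## 4 The unsupervised step

The algorithm of [1] minimizes $\mathcal R$ over $W$ and over $D$ in turn. The step in $D$ has a closed form [1, Theorem 4.1], which we now read off from (3.2) by taking $Z$ to be a multiple of the identity. For $W=0$ every feasible $D$ gives the value zero, so we assume $W\ne0$.

**Theorem 4.1.** *Let $W\ne0$, $S:=(WW^\top)^{1/2}$ and $s:=\operatorname{trace}S$. Among the matrices $D$ for which $(W,D)$ is feasible, $P(W,D)$ has the unique minimizer $D=S/s$, and its minimum is $s^2$.*

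**Proof.** Since $SS^\top=WW^\top$, the matrices $S$ and $W$ have the same range, and $P(W,D)=\operatorname{trace}(D^+WW^\top)=P(S,D)$. The derivation of (3.2) holds for any number of columns, so we may apply it to $(S,D)$ with $Z=sI$:

$$P(S,D)\ \ge\ 2s^2-s^2\operatorname{trace}D\ \ge\ s^2.$$

The first inequality is tight exactly when $D=S/s$. This matrix is feasible and has trace one, so it makes the second inequality tight too. $\square$

Fixing the features gives the result on variable selection [1, Corollary 4.3].

**Corollary 4.2.** *The minimum of $\operatorname{Err}(W)+\gamma\|W\|_{2,1}^2$ over $W\in\mathbb R^{d\times T}$ equals that of problem (3.1) restricted to $D=\operatorname{Diag}(\lambda)$, and the optimal matrices $W$ are the same. At a solution with $W\ne0$, we have $\lambda_i=\|w^i\|_2/\|W\|_{2,1}$.*

**Proof.** Take $U=I$ throughout the proof of Theorem 3.1. $\square$

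## 5 Conclusion

We have derived the results of [1] on the convex formulation from the single inequality (3.2). The results, the map $\Phi$ and the plan of comparing the objectives in both directions belong to Argyriou, Evgeniou and Pontil. Their proof is already short, and the gain here is that its separate arguments become one:

| Step | In [1] | Here |
|---|---|---|
| Convexity of $P$ | Supremum under a matrix inequality, verification omitted | (3.2) |
| $\Phi$ preserves the objective | Chain of trace identities with the spectral form of $D^+$ | $Z=sUN$ |
| Reverse comparison | Lemma on an infimum over positive weights, then zero eigenvalues | The same $Z$ |
| Optimal $D$ for fixed $W$ | That lemma, then a minimization over $\mathbf O^d$ | $Z=sI$ |

Singular matrices need no separate treatment because $Z$ does not depend on the eigenvalues of $D$, and we never divide by one of them.

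Inequality (3.2) is not new. It is the standard variational description of the matrix-fractional function (see [4]), and the formula used for convexity in [1] is a version of it. Burke and Hoheisel [6] develop it into a theory of support functions, which they connect to the trace norm and to multi-task learning; see also [5]. Bach [3] obtains quadratic representations of norms by Fenchel duality. The scalar case is the arithmetic–geometric mean inequality behind reweighted least squares, often called the η-trick; for its trace norm form see [7]. Our contribution is the substitution (3.3), which turns this inequality into a complete proof of the equivalence without duality theory or the trace norm.

Closest to Section 4 is the short argument of Zhang and Yeung [8], who apply the Cauchy–Schwarz inequality for the Frobenius norm, using the inverse square root of the unknown matrix. Our proof of Theorem 4.1 can be viewed as a form of their argument that does not need that matrix to be invertible. This matters here because the optimal $D$ is singular whenever the task vectors are not all zero and span fewer than $d$ dimensions, which is the case the method is designed for.
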